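\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\gen}{\mathrm{gen}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\For}{\mathrm{For}}
\newcommand*\ub[1]{\overline{#1}}
\newcommand*\lb[1]{\underline{#1}}

\begin{document}

\title{On the volumes of the two cores of selection convex interval games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A cooperative interval game has two natural sets of stable payoffs: the
selection core and its subset generated by the interval core. Bok showed that
they differ in every selection convex game with at least two players and
non-degenerate intervals. We ask how much they can differ.

For size monotonic selection convex games in which the worth of the grand
coalition is uncertain, we prove that the smaller set has at least $e^{-4}$ of
the volume of the larger one, whatever the number of players. If moreover all
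intervals have the same length, the optimal constant is $3/5$, and the worst
ratio for $n$ players tends to the quotient of Bessel values
$J_1(1)/I_1(1)=0.7786\ldots$. No positive bound survives if either size
monotonicity or selection convexity is dropped.
\end{abstract}

\section{Introduction}

When the worth of each coalition is known only up to an interval, stability
can be understood in two ways. The \emph{selection core} collects the payoffs
that are stable for at least one realization of the data. The \emph{interval
core} promises each player an interval in advance, and asks for stability at
both the pessimistic and the optimistic end.

Alparslan G\"ok and her coauthors \cite{gokphd,setvalued} asked when the two
concepts produce the same payoffs. Bok and Hlad\'ik \cite{BH} proved that the
payoffs generated by the interval core always belong to the selection core.
Bok \cite[Section 4]{Bok} proved that the inclusion is strict for all
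selection convex games and all convex interval games with at least two players
and non-degenerate intervals. He concluded that the two cores behave
differently on these classes.

One could hope to strengthen this by showing that the interval core generates
only a negligible part of the selection core when there are many players.
The two sets are polytopes of high dimension, and a small displacement of the
facets of such a polytope can remove almost all of its volume. We therefore
study the ratio $\rho(w)$ of the two volumes. It is the probability that a
uniformly random payoff from the selection core is generated by the interval
core. We know of no earlier bounds on this ratio.

\paragraph{Our results.}
Throughout, the grand coalition has an interval of positive length.
\begin{itemize}
\item In Section~\ref{sec:convexity} we bound a weighted sum of the facet
volumes of the core of a sufficiently convex game by four times the volume of
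the core.
\item In Section~\ref{sec:coincidence} we deduce that $\rho(w)\ge e^{-4}$ for
every size monotonic selection convex game. On this class, Bok's separation
can thus be improved by a constant factor at most. We also show that $\rho$
has infimum zero on general selection convex games and on convex interval
games.
\item In Section~\ref{sec:equal} we find sharp constants for selection convex
games whose intervals all have the same length. The minimum of $\rho$ is
$3/5$, and its infimum over $n$-player games tends to $J_1(1)/I_1(1)$.
\end{itemize}

Section~\ref{sec:equal} uses several known tools. These are the relations of
Klyachko \cite{Klyachko} among the mixed volumes of hypersimplices studied by
Postnikov \cite{Postnikov}, their interpretation by random walks due to Petrov
\cite{Petrov} (see also Nadeau and Tewari \cite{NT}), and R\'enyi's
enumeration of forests \cite{Renyi}. Our limit theorem resembles the theorem
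of Chapuy and Perarnau \cite{CP} that forests are asymptotically the least
connected bridge-addable class of graphs, but we do not use that theorem.

\section{Preliminaries}

\subsection{Classical cooperative games}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{game} is a function
$v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is \emph{monotonic} if
$v(T)\le v(S)$ whenever $T\subseteq S$. With $x(S)=\sum_{i\in S}x_i$, its
\emph{core} is
$$C(v)=\{x\in\mathbb R^N : x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\}.$$

\begin{definition}\emph{(Convex game)}
For distinct $i,j\notin T$ put
$$\delta_{ij}v(T)=v(T\cup\{i,j\})-v(T\cup i)-v(T\cup j)+v(T).$$
The game $v$ is convex if all these second differences are nonnegative, or
equivalently, if $v$ is supermodular.
\end{definition}

We measure volume in a hyperplane $x(N)=\text{const}$ by deleting one
coordinate. For a convex game $v$, let $V(v)$ be the volume of $C(v)$. For
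one-player games we set $V=1$. If $\emptyset\ne S\subsetneq N$, then $v|S$ is
the restriction of $v$ to $S$, and $v/S$ is the game $U\mapsto v(S\cup U)-v(S)$
on $N\setminus S$. Both are convex if $v$ is.

We use the following standard facts; see \cite{Shapley,Sharkey},
\cite[Section 6]{Postnikov} and \cite[Chapter 5]{Schneider}.

\begin{proposition}\label{prop:facts}
Let $u$ and $v$ be convex games.
\begin{enumerate}
\item[(a)] A vector $x$ satisfies $x\ge x'$ for some $x'\in C(v)$ if and only
if $x(S)\ge v(S)$ for all $S$.
\item[(b)] We have $C(u+v)=C(u)+C(v)$. On convex games, $V$ agrees with a
unique homogeneous polynomial of degree $n-1$, also denoted by $V$. Its
iterated derivatives in the directions of convex games are nonnegative at $v$,
since they are positive multiples of mixed volumes.
\item[(c)] For $\emptyset\ne S\subsetneq N$, the face
$F_S=\{x\in C(v):x(S)=v(S)\}$ equals $C(v|S)\times C(v/S)$. Its product measure
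$A_S(v)\coloneqq V(v|S)\,V(v/S)$ satisfies the polynomial identity
$\partial V/\partial v(S)=-A_S$.
\end{enumerate}
\end{proposition}

Adding an additive game to $v$ translates the core and leaves $V$ unchanged.

\subsection{Cooperative interval games}

An \emph{interval game} $w$ assigns an interval $w(S)=[\lb w(S),\ub w(S)]$ to
each coalition, with $w(\emptyset)=[0,0]$. Its \emph{border games} are $\lb w$
and $\ub w$, and its \emph{length game} is $|w|=\ub w-\lb w$. A
\emph{selection} is a game $v$ with $\lb w\le v\le\ub w$.

\begin{definition}\emph{(The two cores)}
The selection core $\mathcal{SC}(w)$ is the union of the cores of all
selections. The interval core $\mathcal C(w)$ consists of the interval vectors
$([x'_i,x''_i])_{i\in N}$ with $x'\in C(\lb w)$, $x''\in C(\ub w)$ and
$x'\le x''$. It generates the set
$$\gen(\mathcal C(w))=\{x: x'\le x\le x''\text{ for some }x'\in C(\lb w),\
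x''\in C(\ub w)\}.$$
\end{definition}

\begin{definition}\emph{(Classes of interval games \cite{convexinterval,BH})}
An interval game is selection convex if all its selections are convex. It is
size monotonic if $|w|$ is monotonic, supermodular if both border games are
convex, and convex interval if it is supermodular and $|w|$ is convex.
\end{definition}

Minimizing each second difference over the selections shows that $w$ is
selection convex if and only if
\begin{equation}\label{eq:local}
\delta_{ij}\lb w(T)\ge|w|(T\cup i)+|w|(T\cup j)
\quad\text{for all $T$ and distinct $i,j\notin T$}.
\end{equation}
This is a local form of the characterization in \cite[Section 3]{Bok}.
Directly from the definition,
\begin{equation}\label{eq:sc}
\mathcal{SC}(w)=\{x: x(N)\le\ub w(N),\ x(S)\ge\lb w(S)\text{ for all }S\}.
\end{equation}

\begin{definition}\emph{(Coincidence ratio)}
For a supermodular interval game with $|w|(N)>0$, put
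$$\rho(w)=\frac{\vol_n\,\gen(\mathcal C(w))}{\vol_n\,\mathcal{SC}(w)}.$$
\end{definition}

The denominator is positive by \eqref{eq:sc}, because $C(\lb w)\ne\emptyset$.

\subsection{Notation}

We write $a^+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$, and $e_i$ is the $i$th unit
vector. Statements about ``all intervals'' of a game refer to the nonempty
coalitions. We put $\pi(S)=\binom{|S|}{2}$ and
$$w^*_n(S)=\big[\pi(S),\ \pi(S)+\tfrac12\big]\qquad(S\neq\emptyset).$$
All second differences of $\pi$ equal $1$, so $w_n^*$ is selection convex by
\eqref{eq:local}.

\section{Convexity}
\label{sec:convexity}

This section concerns classical games only.

\begin{definition}\emph{($\varepsilon$-convex game)}
Let $\varepsilon$ be a monotonic game. A game $v$ is $\varepsilon$-convex if
$$\delta_{ij}v(T)\ge\max\{2\varepsilon(T),\ \varepsilon(T\cup i)\}
\quad\text{for all $T$ and distinct $i,j\notin T$}.$$
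\end{definition}

Monotonic games are nonnegative, so $\varepsilon$-convex games are convex.

\begin{theorem}\label{thm:facets}
If $\varepsilon$ is monotonic and $v$ is $\varepsilon$-convex, then
$$\sum_{\emptyset\ne S\subsetneq N}\varepsilon(S)\,A_S(v)\le4\,V(v).$$
\end{theorem}

We push each face $F_S$ into the core by transferring payoff from an outsider
to a member of $S$. The first lemma below says that the faces can be pushed
far. The second says that the swept regions overlap little.

Fix $v$ and $\varepsilon$ as in the theorem. For a vector $x$ put
$f_x(T)=x(T)-v(T)$; this is a submodular function of $T$. For
$\emptyset\ne S\subsetneq N$, $x\in F_S$ and $j\notin S$, let
$$\tau_j(x,S)=\min\{f_x(T): j\in T,\ S\not\subseteq T\}.$$

\begin{lemma}\label{lem:far}
If $x\in F_S$ and $r=n-|S|$, then
$\sum_{j\notin S}\tau_j(x,S)\ge\varepsilon(S)\,r(r+1)/2$.
\end{lemma}
\begin{proof}
Write $f=f_x$ and $c=\varepsilon(S)$. We have $f\ge0$ and $f(S)=0$.

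Let $S\not\subseteq T$. Choose $i\in S\setminus T$, and put $S'=S\setminus i$
and $U=T\setminus S$. Submodularity and $f(T\cap S')\ge0$ give
$f(T)\ge f(S'\cup U)-f(S')$. Adding the players of $U$ one at a time, we can
write
$$f(S'\cup U)-f(S')-f(S\cup U)+f(S)$$
as a sum of $|U|$ second differences $\delta_{ij}v(R)$ with
$R\cup i\supseteq S$. Each is at least $c$. Hence $f(T)\ge f(S\cup U)+c|U|$.
So for every $j\notin S$ there is a set $U_j\subseteq N\setminus S$ with
$j\in U_j$ and
$$\tau_j(x,S)\ge f(S\cup U_j)+c|U_j|.$$

The function $H(U)=f(S\cup U)+c|U|^2$ is submodular on $N\setminus S$, because
$\delta_{ij}v(R)\ge2c$ for $R\supseteq S$. In the list $(U_j)$, repeatedly
replace two incomparable sets by their union and intersection. This does not
increase the sum of the values of $H$. It ends with the chain
$W_1\supseteq\dots\supseteq W_r$, where $W_k$ consists of the players lying in
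at least $k$ of the sets $U_j$. Thus
$\sum_jH(U_j)\ge\sum_kH(W_k)\ge c\sum_k|W_k|^2$, and
\begin{equation}\label{eq:uncross}
\sum_j\tau_j(x,S)\ge c\Big(\sum_j|U_j|+\sum_k|W_k|^2-\sum_j|U_j|^2\Big).
\end{equation}

For $a\notin S$ let $X_a=\{j:a\in U_j\}$. Counting ordered pairs of players,
\begin{equation}\label{eq:pairs}
\sum_k|W_k|^2-\sum_j|U_j|^2
=\sum_{a,b\notin S}\big(\min\{|X_a|,|X_b|\}-|X_a\cap X_b|\big),
\end{equation}
and all terms on the right are nonnegative. The memberships $j\in U_j$
contribute $r$ to $\sum_j|U_j|$. Now take two distinct players $a,b\notin S$.
If $a\in U_b$ or $b\in U_a$, this pair contributes a further unit to
$\sum_j|U_j|$. Otherwise $a\in X_a\setminus X_b$ and $b\in X_b\setminus X_a$,
so the pair contributes at least one to \eqref{eq:pairs}. The bracket in
\eqref{eq:uncross} is therefore at least $r+\binom r2$. \qed
\end{proof}

\begin{lemma}\label{lem:overlap}
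For every player $i$ and all $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$,
$$\sum_{S:\ i\in S\ne N}\lambda_{n-|S|}\sum_{j\notin S}
\int_{F_S}\tau_j(x,S)\,dx\ \le\ V(v)\sum_{k=1}^{n-1}\lambda_k.$$
\end{lemma}
\begin{proof}
For $S\ni i$ and $j\notin S$ define
$$Z(S,j)=\{x+t(e_i-e_j): x\in F_S,\ 0<t<\tau_j(x,S)\}.$$
A coalition $T$ loses from this transfer only if $j\in T$ and $i\notin T$, and
then $f_x(T)\ge\tau_j(x,S)$. Hence $Z(S,j)\subseteq C(v)$. Use the coordinates
other than $i,j$ on $F_S$, and the coordinates other than $j$ on $C(v)$. Then
the map $(x,t)\mapsto x+t(e_i-e_j)$ preserves measure, so $Z(S,j)$ has volume
$\int_{F_S}\tau_j(x,S)\,dx$.

For almost every $z$ with $z(N)=v(N)$, the numbers $f_z(T)$ with $T\ni i$ are
pairwise distinct. Fix such a $z$, and suppose that
$z=x+t(e_i-e_j)\in Z(S,j)$. Then $f_z(S)=t$. Let $T\ni i$. If $j\notin T$, then
$f_z(T)=f_x(T)+t\ge t$. If $j\in T$ and $S\not\subseteq T$, then
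$f_z(T)=f_x(T)>t$. Therefore
$$i\in T\ \text{ and }\ f_z(T)<f_z(S)\quad\Longrightarrow\quad
T\supseteq S\cup j.$$

Consider all pairs $(S,j)$ with $z\in Z(S,j)$. By this implication, their
coalitions form a chain, and no player $j$ occurs in two pairs. At most $k$ of
the pairs have $n-|S|\le k$, since their players are distinct and lie outside
the smallest of their coalitions. Hence the sum of $\lambda_{n-|S|}$ over the
pairs is at most $\sum_k\lambda_k$. Integrate this bound over $z\in C(v)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:facets}]
Combine the two lemmas and sum over $i\in N$. With $r=n-|S|$ we get
$$\sum_S(n-r)\,\lambda_r\,\frac{r(r+1)}2\;\varepsilon(S)A_S(v)
\le V(v)\cdot n\sum_{k=1}^{n-1}\lambda_k.$$
Choose $\lambda_r=\frac{2}{nr(r+1)}+\frac2{n^2}$. Then
$$(n-r)\,\lambda_r\,\frac{r(r+1)}2=1+\frac{r^2(n-r-1)}{n^2}\ge1
\qquad\text{and}\qquad n\sum_{k=1}^{n-1}\lambda_k=4-\frac4n.$$
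The theorem follows. \qed
\end{proof}

\section{Core coincidence}
\label{sec:coincidence}

We first cut both sets into cores of classical games.

\begin{lemma}\label{lem:slices}
Let $w$ be supermodular and $d=|w|(N)$. Then
\begin{equation}\label{eq:gen}
\gen(\mathcal C(w))=\{x:\lb w(S)\le x(S)\le\ub w(N)-\ub w(N\setminus S)
\text{ for all }S\}.
\end{equation}
For $0\le y\le d$, let $\lb w_y$ be the game $\lb w$ with the worth of $N$
raised by $y$, and let $\eta_y(S)=(|w|(S)-d+y)^+$. The hyperplane
$x(N)=\lb w(N)+y$ meets $\mathcal{SC}(w)$ in $C(\lb w_y)$ and meets
$\gen(\mathcal C(w))$ in $C(\lb w+\eta_y)$. For other values of $y$ it meets
neither set.
\end{lemma}
\begin{proof}
The game $S\mapsto\ub w(N\setminus S)-\ub w(N)$ is convex and has the core
$-C(\ub w)$. Apply Proposition~\ref{prop:facts}(a) to this game and $-x$, and
also to $\lb w$ and $x$. This gives \eqref{eq:gen}. On the hyperplane, the
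upper bound on $x(N\setminus S)$ in \eqref{eq:gen} reads
$x(S)\ge\lb w(S)+|w|(S)-d+y$. The remaining claims follow from this and from
\eqref{eq:sc}. \qed
\end{proof}

\subsection{Positive results}

\begin{theorem}\label{thm:main}
Every size monotonic selection convex game $w$ with $|w|(N)>0$ satisfies
$\rho(w)\ge e^{-4}$.
\end{theorem}
\begin{proof}
Fix $y\in[0,|w|(N)]$ and write $\eta=\eta_y$. The game $\eta$ is monotonic and
$\eta\le|w|$. By \eqref{eq:local},
\begin{align*}
\delta_{ij}\lb w_y(T)&\ge\eta(T\cup i)+\eta(T\cup j),\\
\delta_{ij}(\lb w+\eta)(T)&\ge\eta(T)+\eta(T\cup\{i,j\}).
\end{align*}
Since $\eta$ is monotonic, both games are $\eta$-convex. So is
$v_t=(1-t)\lb w_y+t(\lb w+\eta)$ for $0\le t\le1$. The value $v_t(N)$ is
constant, and $v_t(S)$ grows at rate $\eta(S)$ for $S\ne N$.
Proposition~\ref{prop:facts}(c) and Theorem~\ref{thm:facets} give
$$\frac{d}{dt}V(v_t)=-\sum_{\emptyset\ne S\subsetneq N}\eta(S)A_S(v_t)
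\ge-4V(v_t).$$
Thus $V(\lb w+\eta_y)\ge e^{-4}V(\lb w_y)$. Integrate over $y$ and use
Lemma~\ref{lem:slices}. \qed
\end{proof}

Note that the proof gives the bound separately for each value of the total
payoff.

\subsection{Negative results}

Neither size monotonicity nor selection convexity can be omitted.

\begin{proposition}\label{prop:examples}
Fix $n\ge2$ and consider games with all intervals non-degenerate.
\begin{enumerate}
\item[(a)] The infimum of $\rho$ over selection convex games is zero.
\item[(b)] The infimum of $\rho$ over size monotonic convex interval games is
zero.
\item[(c)] Some supermodular game with all intervals of length one has
$\rho=2/\binom{2n}{n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $u(\{1\})=[-1,0]$, and let $u(S)$ be the single point
$\pi(S\setminus1)$ for all other $S$. In a selection with $v(\{1\})=-a$, the
second differences involving $v(\{1\})$ equal $a$ or $1-a$, and the others
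equal $0$ or $1$. So $u$ is selection convex, and so is $w=u+tw_n^*$ for
$0<t\le1$.

The vector with $x_1=-\frac12$ and $x_j=\frac{n-2}2+\frac1{2(n-1)}$ for
$j\ne1$ lies in $C(\lb u)$, and satisfies the inequalities of all proper
nonempty coalitions strictly. Hence $V(\lb w_y)\ge V(\lb u)>0$ for all $y$ and
$t$. On the other hand, $\lb w(\{1\})+\eta_y(\{1\})=y$, so by
Lemma~\ref{lem:slices} every $x\in\gen(\mathcal C(w))$ satisfies
$0\le x_1\le t(n-1)$. These sets are bounded uniformly in $t$. Their slices
therefore have volume $O(t)$, and $\rho(w)\to0$ as $t\to0$.

(b) Take $c=(1,t,\dots,t)$ and $w(S)=[0,c(S)]$. The interval core generates
the box $0\le x\le c$, of volume $t^{n-1}$. The selection core is the simplex
$x\ge0$, $x(N)\le c(N)$, of volume at least $1/n!$. Let $t\to0$.

(c) Take $w(S)=[|S|-1,|S|]$ and put $z_i=x_i-1$. By \eqref{eq:gen}, the
interval core generates the simplex $z\le0$, $z(N)\ge-1$, of volume $1/n!$.
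The selection core is the half $z(N)\le0$ of the centrally symmetric body
$\sum_iz_i^+\le1$, $\sum_i(-z_i)^+\le1$. Summing over orthants, this body has
volume $\sum_k\binom nk\frac1{k!(n-k)!}=\binom{2n}n/n!$. \qed
\end{proof}

\section{Intervals of equal length}
\label{sec:equal}

We now assume that every worth is known with the same precision. Let $\rho_n$
be the infimum of $\rho(w)$ over the selection convex $n$-player games whose
intervals all have the same positive length. Put
$$\theta^\pm_\infty=\sum_{k\ge0}\frac{(\pm1)^k}{4^k\,k!\,(k+1)!}.$$
In terms of Bessel functions, $\theta^-_\infty=2J_1(1)=0.8801\ldots$ and
$\theta^+_\infty=2I_1(1)=1.1303\ldots$.

\begin{theorem}\label{thm:equal}
The following assertions hold.
\begin{enumerate}
\item[(a)] We have $\rho_2=\rho(w_2^*)=3/5$ and $\rho_3=\rho(w_3^*)=55/91$.
Moreover, $\rho_n\ge55/91>3/5$ for all $n\ge3$.
\item[(b)] We have
$\displaystyle\lim_{n\to\infty}\rho_n=\lim_{n\to\infty}\rho(w_n^*)
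=\frac{J_1(1)}{I_1(1)}=0.7786\ldots$.
\end{enumerate}
\end{theorem}

We express $\rho(w)$ through the first and last parts of a random composition
of $n$. We then show that, in the limit, parts equal to one are frequent
enough to compensate for all the others.

\subsection{A random composition}

Scale $w$ so that the common length is $1/2$. By \eqref{eq:local}, the game
$q=\lb w-\pi$ is convex. The case $q=0$ is $w=w_n^*$.

For $0\le k\le n$ define the convex game $h_k(S)=(|S|-k)^+$. Then $h_0$ is
additive, $h_n=0$ and $\pi=h_1+\dots+h_{n-1}$. We also have
$\lb w_y=\lb w+yh_{n-1}$ and $\eta_y=y(h_0-h_1)$. Lemma~\ref{lem:slices} gives
\begin{equation}\label{eq:ratio}
\rho(w)=\frac{\int_0^{1/2}V(q+\pi-yh_1)\,dy}
{\int_0^{1/2}V(q+\pi+yh_{n-1})\,dy}.
\end{equation}

Let $\gamma_k$ denote differentiation in the direction $h_k$, and let
$\gamma_D=\prod_{k\in D}\gamma_k$ for $D\subseteq[n-1]$. Note that
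$\gamma_0V=\gamma_nV=0$. For $0<k<n$, the game $h_{k-1}-2h_k+h_{k+1}$ is the
indicator of the coalitions of size $k$. By Proposition~\ref{prop:facts}(c),
\begin{equation}\label{eq:second}
(2\gamma_k-\gamma_{k-1}-\gamma_{k+1})\,\gamma_DV=\sum_{|S|=k}\gamma_DA_S.
\end{equation}
The right side is nonnegative at $q$, by the product rule and
Proposition~\ref{prop:facts}(b). If $k\in D$, it vanishes identically, because
$h_k|S=0$ and $h_k/S$ is additive when $|S|=k$. This vanishing is Klyachko's
relation.

A \emph{composition} of $n$ is a sequence $\alpha=(l_1,\dots,l_s)$ of positive
integers with sum $n$. Put $p_j=l_1+\dots+l_j$, and call $p_1,\dots,p_{s-1}$
the \emph{cuts} of $\alpha$. Let $D(\alpha)$ be the set of elements of $[n-1]$
that are not cuts, and define
$$L(\alpha)=(\gamma_{D(\alpha)}V)(q)\ge0.$$

\begin{lemma}\label{lem:move}
If a composition $\alpha'$ arises from $\alpha$ by moving a cut from $p$ to a
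free position $p-1$, then $L(\alpha)\le\frac{n-p+1}{n-p}L(\alpha')$. If the cut
moves to a free position $p+1$, then $L(\alpha)\le\frac{p+1}{p}L(\alpha')$.
\end{lemma}
\begin{proof}
Let $D=D(\alpha)\cap D(\alpha')$ and $c(k)=(\gamma_k\gamma_DV)(q)$. By
\eqref{eq:second}, $c$ is concave on $\{0,\dots,n\}$, and $c(0)=c(n)=0$. So
$c(k)/(n-k)$ is nondecreasing and $c(k)/k$ is nonincreasing. Finally,
$L(\alpha')=c(p)$, while $L(\alpha)$ equals $c(p-1)$ in the first case and
$c(p+1)$ in the second. \qed
\end{proof}

Let $P_l(g_1,\dots,g_{l-1})$ be the polynomial $V(\sum_kg_kh_k)$ for $l$
players, with $P_1=1$. The proof of the next lemma uses Petrov's process
\cite{Petrov,NT}.

\begin{lemma}\label{lem:expand}
For all real $g_1,\dots,g_{n-1}$,
$$V\Big(q+\sum_kg_kh_k\Big)=\sum_\alpha L(\alpha)\prod_j
\frac{P_{l_j}(g_{p_{j-1}+1},\dots,g_{p_j-1})}{(l_j-1)!}.$$
\end{lemma}
\begin{proof}
By Taylor's formula, the left side equals
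$$\sum_{a\ge0}\frac1{a!}\sum_{k_1,\dots,k_a\in[n-1]}g_{k_1}\cdots g_{k_a}\,
(\gamma_{k_1}\cdots\gamma_{k_a}V)(q).$$
Drop tokens one after another at the sites $k_1,\dots,k_a$. Each token follows
a simple random walk until it is at an unoccupied site, where it stays. The
process fails if a token reaches $0$ or $n$. By \eqref{eq:second}, the map
$k\mapsto\gamma_k\gamma_DV$ is harmonic at every $k\in D$, and it vanishes at
$0$ and $n$. Induction on $a$ therefore gives
$$\gamma_{k_1}\cdots\gamma_{k_a}V=\sum_{D\subseteq[n-1]}
\Pr(\text{the process succeeds and occupies }D)\,\gamma_DV.$$

The process occupies $D(\alpha)$ exactly when no token is dropped at a cut,
each gap between $p_{j-1}$ and $p_j$ receives $l_j-1$ tokens, and no token
leaves its gap. Until a token leaves its gap, different gaps do not interact.
The sequences of drops in the gaps can be interleaved in
$a!/\prod_j(l_j-1)!$ ways. Hence the coefficient obtained for $L(\alpha)$ is
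$\prod_jQ_{l_j}(g_{p_{j-1}+1},\dots,g_{p_j-1})$, where $Q_l$ is the coefficient
obtained for the one-part composition with $l$ players, and $Q_1=1$.

Apply this to $l\ge2$ players and $q=0$. By homogeneity, only the one-part
composition contributes, so $P_l$ is a constant multiple of $Q_l$. At
$g=(1,0,\dots,0)$ we have $P_l=1/(l-1)!$, because $C(h_1)$ is a reflected
standard simplex. At the same point, the gambler's ruin formula gives
$Q_l=\frac1{(l-1)!}\prod_{a=1}^{l-1}\frac1a$. Thus $Q_l=P_l/(l-1)!$. \qed
\end{proof}

Let $\For(m,k)$ be the number of forests on $[m]$ with $k$ components, so that
$\For(m,1)=m^{m-2}$. We have
\begin{equation}\label{eq:forest}
P_m(1+y,1,\dots,1)=P_m(1,\dots,1,1+y)=\sum_{k\ge0}\For(m,k+1)\frac{y^k}{k!}.
\end{equation}
This follows by the usual deletion and contraction argument, which we recall.
We may assume $y\ge0$. Up to translation, the two cores are the sums of all
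segments $[e_i,e_j]$ and of $\mp y$ times the standard simplex. Adding
$[e_i,e_j]$ to a convex body increases its volume by the volume of its image
under the map that replaces $x_i,x_j$ by their sum. Removing the segments one
by one, we get one term for each forest. If the forest has $k+1$ components,
the term is the volume $y^k/k!$ of a $k$-dimensional simplex.

Now put
$$b_m=\frac{m^{m-1}}{m!},\qquad
\varphi_k(m)=\frac{\For(m,k+1)}{m^{m-2}},\qquad
\theta^\pm_m=\sum_{k\ge0}\frac{(\pm1)^k\,\varphi_k(m)}{2^k(k+1)!}.$$
Thus $b_m=P_m(1,\dots,1)/(m-1)!$, and $\theta_m^\pm$ is the mean of
$\sum_k\varphi_k(m)(\pm y)^k/k!$ over $0\le y\le1/2$. By
Lemma~\ref{lem:expand},
$$\Pr(\alpha)=\frac{L(\alpha)\prod_jb_{l_j}}{V(q+\pi)}$$
is a probability distribution on compositions. In that lemma, $g_1$ can occur
only in the factor of the first part, and $g_{n-1}$ only in the factor of the
last part. So \eqref{eq:ratio} and \eqref{eq:forest} give
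\begin{equation}\label{eq:mean}
\rho(w)=\frac{\mathbb E\,\theta^-_{l_1}}{\mathbb E\,\theta^+_{l_s}},
\qquad\text{and in particular}\qquad
\rho(w_n^*)=\frac{\theta_n^-}{\theta_n^+}.
\end{equation}

\subsection{The bound for every number of players}

We first compute $\varphi_k$. The exponential generating functions of rooted
and unrooted trees are $\mathcal T=\sum_mb_mz^m$ and
$\mathcal U=\mathcal T-\mathcal T^2/2$. They satisfy $z\,\mathcal U'=\mathcal T$
and $\mathcal T(1/e)=1$. Lagrange inversion gives
\begin{equation}\label{eq:B}
B(M,\ell)\coloneqq[z^\ell]\,\mathcal T^M
=\frac{M\,\ell^{\,\ell-M-1}}{(\ell-M)!}\qquad(1\le M\le\ell).
\end{equation}
Differentiating $\mathcal U^{k+1}/(k+1)!$, we obtain
\begin{equation}\label{eq:gf}
\sum_mb_m\varphi_k(m)z^m=\mathcal T\,\mathcal U^k/k!.
\end{equation}
Write $(t-t^2/2)^k/k!=\sum_jc_{kj}t^j$. Then \eqref{eq:B} and \eqref{eq:gf}
give
\begin{equation}\label{eq:phi}
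\varphi_k(m)=\sum_jc_{kj}\,(j+1)\prod_{i=1}^j\Big(1-\frac im\Big).
\end{equation}
In particular, we recover the classical values
$$\varphi_1(m)=\frac12+\frac{5m-6}{2m^2},\qquad
\varphi_2(m)=\frac18+\frac{10m^3+23m^2-154m+120}{8m^4}.$$
We also use the standard inequality $k\,\For(m,k+1)\le\For(m,k)$; see
\cite[Lemma 6]{CP}. It shows that $\varphi_k(m)$ is nonincreasing in $k$ and
at most $1/k!$.

\begin{proof}[of Theorem~\ref{thm:equal}(a)]
Directly from the definition,
$$\theta_1^\pm=1,\qquad\theta_2^-=\tfrac34,\quad\theta_2^+=\tfrac54,\qquad
\theta_3^-=\tfrac{55}{72},\quad\theta_3^+=\tfrac{91}{72}.$$
By \eqref{eq:mean}, this settles $n=2$ and gives $\rho(w_3^*)=55/91$.

For $m\ge4$ we have $\varphi_1(m)\le15/16$. The series for $\theta_m^-$
alternates with nonincreasing terms, so
$\theta_m^-\ge1-\frac{15}{64}>\frac{55}{72}$. Also
$$\theta_m^+\le1+\frac{15}{64}+\sum_{k\ge2}\frac1{2^kk!(k+1)!}<1.257
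<\frac{91}{72}.$$
Hence $\mathbb E\,\theta^+_{l_s}\le91/72$, and $\theta_m^-\ge55/72$ unless
$m=2$.

Let $n\ge3$. Moving the first cut from $2$ to $1$ maps the compositions with
$l_1=2$ injectively to those with $l_1=1$. We have $b_1=b_2=1$, and $b_l$ is
nondecreasing. Lemma~\ref{lem:move} therefore gives
$\Pr(l_1=2)\le2\Pr(l_1=1)$. So on the event $l_1\le2$ the mean of
$\theta^-_{l_1}$ is at least $5/6$. Thus
$\mathbb E\,\theta^-_{l_1}\ge55/72$, and $\rho(w)\ge55/91$. \qed
\end{proof}

\subsection{The limit}

Put $\Delta_m^+=\theta_m^+-\theta_\infty^+$ and
$\Delta_m^-=\theta_\infty^--\theta_m^-$.

\begin{lemma}\label{lem:sign}
For either sign, $\Delta_m^\pm>0$ for all $m\ge2$, $\Delta_m^\pm\to0$ as
$m\to\infty$, and $\sum_{m\ge1}b_me^{-m}\Delta_m^\pm=0$.
\end{lemma}
\begin{proof}
At $z=1/e$, identity \eqref{eq:gf} reads
$\sum_mb_me^{-m}\varphi_k(m)=1/(2^kk!)$. This proves the last claim.

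The sum $\sum_jc_{kj}(j+1)$ is the derivative of $t(t-t^2/2)^k/k!$ at $t=1$,
which is $1/(2^kk!)$. The product in \eqref{eq:phi} lies between
$1-\frac{j(j+1)}{2m}$ and $1$. Hence
$$\Big|\varphi_k(m)-\frac1{2^kk!}\Big|\le\frac{C_k}m,\qquad
C_k=\frac12\sum_j|c_{kj}|\,j(j+1)^2\le\frac{(3/2)^k\,k(2k+1)^2}{k!}.$$
It follows that $\Delta_m^\pm=O(1/m)$.

Positivity for $m=2$ is seen from the values above. Let $m\ge3$, and compare
the series for $\theta_m^\pm$ and $\theta_\infty^\pm$ term by term. The term
$k=1$ contributes $\frac{5m-6}{8m^2}\ge\frac3{8m}$ to $\Delta_m^\pm$. The
formula for $\varphi_2$ gives $|\varphi_2(m)-\frac18|\le3/m$. Next,
$C_3=(48+150+135+36.75)/12<31$. For $k\ge4$, our upper bound on
$C_k/(2^k(k+1)!)$ starts below $0.036$ and drops by a factor of more than ten
at each step. So the terms with $k\ge2$ contribute, in absolute value, at most
$$\frac1m\Big(\frac3{24}+\frac{31}{192}+0.04\Big)<\frac3{8m}.$$
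Therefore $\Delta_m^\pm>0$. \qed
\end{proof}

Let $\nu_{M,\ell}$ be the distribution on compositions of $\ell$ into $M$ parts
with probabilities $\prod_jb_{l_j}/B(M,\ell)$. The next lemma is a weak form of
known couplings of random trees \cite{LW,LPS}. We give a direct proof.

\begin{lemma}\label{lem:couple}
For $1\le M\le\ell\le\ell'$, the distributions $\nu_{M,\ell}$ and
$\nu_{M,\ell'}$ can be coupled so that, for every $j$, the sum of the last $j$
parts of the first composition is at most that of the second.
\end{lemma}
\begin{proof}
We use induction on $M$; the case $M=1$ is trivial. Given the sum $r$ of the
last $M-1$ parts, these parts have distribution $\nu_{M-1,r}$. So it suffices
to show that $r$ increases stochastically when $\ell$ increases by one. We have
$$\Pr\nolimits_\ell(r)=\frac{b_{\ell-r}\,B(M-1,r)}{B(M,\ell)}
\qquad(M-1\le r\le\ell-1).$$
Put $a=\ell-M$ and $\psi(x)=\frac{(x+1)^a}{(a+1)x^{a-1}}$. The logarithmic
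derivative of $\psi$ is $\frac{x-a+1}{x(x+1)}$, so $\psi$ increases for
$x\ge a+1$. The ratio $b_{l+1}/b_l=(1+1/l)^{l-1}$ increases with $l$. Since
$\ell-r\le a+1\le\ell$, formula \eqref{eq:B} gives
$$\frac{b_{\ell+1-r}}{b_{\ell-r}}\le\frac{b_{a+2}}{b_{a+1}}=\psi(a+1)
\le\psi(\ell)=\frac{B(M,\ell+1)}{B(M,\ell)}.$$
Thus $\Pr_{\ell+1}(r)\le\Pr_\ell(r)$ for all $r\le\ell-1$, and the remaining
mass of $\Pr_{\ell+1}$ is at $r=\ell$. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
Fix $m\ge2$. As $n\to\infty$, uniformly over all convex games $q$,
$$\frac{\Pr(l_1=m)}{b_m}\le\big(e^{-1}+o(1)\big)\,
\frac{\Pr(l_1=m-1)}{b_{m-1}}.$$
The same holds for the last part $l_s$.
\end{lemma}
\begin{proof}
The only properties of $L$ that we use are nonnegativity and
Lemma~\ref{lem:move}. They are invariant under reversing compositions, so it is
enough to treat $l_1$. Give $\alpha$ the \emph{weight}
$L(\alpha)\prod_{j\ge2}b_{l_j}$. We must compare the total weights of the
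compositions with $l_1=m$ and with $l_1=m-1$.

Let $K=\lfloor n^{1/3}\rfloor$, with $n$ so large that $m<K$. Suppose that
$\alpha'$ arises from $\alpha$ by moving some cuts in $[2K]$ to the left,
keeping them distinct and in order. Moving the leftmost cut first, this takes
at most $4K^2$ single steps. By Lemma~\ref{lem:move},
\begin{equation}\label{eq:kappa}
L(\alpha)\le\kappa L(\alpha'),\qquad
\kappa=\Big(1+\frac1{n-2K}\Big)^{4K^2}=1+o(1).
\end{equation}
For a composition with $l_1\in\{m-1,m\}$, let $p$ be its largest cut in $[2K]$.
We make the comparison separately for $p\le K$ and for $p>K$.

\emph{Case $p\le K$.} The part following the cut $p$ has length $l>K$. If
$l_1=m$, move all cuts in $[2K]$ one step to the left. This is an injection
into the compositions of the same case with $l_1=m-1$. Apart from the first
part, it only changes $l$ to $l+1$. The old weight is thus at most
$\kappa\,b_l/b_{l+1}$ times the new one, and this factor is $e^{-1}+o(1)$
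because $l>K$.

\emph{Case $p>K$.} Fix $p$, all parts after $p$, and the number $M\ge1$ of
parts between the first cut and $p$. These $M$ parts sum to $\ell=p-m$ if
$l_1=m$, and to $\ell+1$ if $l_1=m-1$. We may assume $\ell\ge M$, since
otherwise no such composition has $l_1=m$. The two total weights are
$$B(M,\ell)\;\mathbb E_{\nu_{M,\ell}}L\qquad\text{and}\qquad
B(M,\ell+1)\;\mathbb E_{\nu_{M,\ell+1}}L.$$
In the coupling of Lemma~\ref{lem:couple}, each cut of the second composition
is weakly to the left of the corresponding cut of the first. By
\eqref{eq:kappa}, the first expectation is at most $\kappa$ times the second.
With $\xi=(\ell-M+1)/(\ell+1)$, formula \eqref{eq:B} gives
$$\frac{B(M,\ell)}{B(M,\ell+1)}
=\xi\Big(1-\frac1{\ell+1}\Big)^{\ell-M+1}\Big(1+\frac1\ell\Big)^2
\le\xi e^{-\xi}\Big(1+\frac1\ell\Big)^2.$$
This is at most $e^{-1}+o(1)$, because $\xi e^{-\xi}\le e^{-1}$ and
$\ell>K-m$.

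Summing over the fixed data and adding the two cases proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equal}(b)]
By \eqref{eq:mean} and Lemma~\ref{lem:sign}, we have
$\rho_n\le\rho(w_n^*)\to\theta_\infty^-/\theta_\infty^+$.

For the lower bound, let $(l,\Delta)$ be either $(l_1,\Delta^-)$ or
$(l_s,\Delta^+)$. Iterating Lemma~\ref{lem:tail} gives
$\Pr(l=m)\le b_me^{1-m}\Pr(l=1)+o(1)$ for each fixed $m\ge2$. Since
$\Delta_m>0$ for $m\ge2$, for every fixed $m_0$ we get
$$\mathbb E\,\Delta_l\le\Pr(l=1)\sum_{m=1}^{m_0}b_me^{1-m}\Delta_m
+\sup_{m>m_0}\Delta_m+o(1).$$
By Lemma~\ref{lem:sign}, the sum is negative, since the full series is zero and
the omitted terms are positive. The supremum tends to zero as $m_0\to\infty$.
Hence $\mathbb E\,\Delta_l\le o(1)$ uniformly in $q$. In other words,
$$\mathbb E\,\theta^-_{l_1}\ge\theta_\infty^--o(1)\qquad\text{and}\qquad
\mathbb E\,\theta^+_{l_s}\le\theta_\infty^++o(1).$$
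Now \eqref{eq:mean} gives $\rho_n\ge\theta_\infty^-/\theta_\infty^+-o(1)$. \qed
\end{proof}

\section{Conclusion and future research}

For games in which the worth of the grand coalition is uncertain, we obtained
the following picture.
\begin{itemize}
\item On size monotonic selection convex games, the volumes of the two cores
differ by at most an absolute constant factor (Theorem~\ref{thm:main}).
\item If moreover all intervals have the same length, the interval core
generates at least $60\%$ of the selection core, and more than $77.8\%$ once
there are sufficiently many players. The underlying constants $3/5$ and
$J_1(1)/I_1(1)$ are optimal (Theorem~\ref{thm:equal}).
\item On general selection convex games and on convex interval games, the
generated fraction can be arbitrarily small (Proposition~\ref{prop:examples}).
\end{itemize}

We do not claim that the constant in Theorem~\ref{thm:main} is optimal. The
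best one lies between $e^{-4}$ and $3/5$, and it would be interesting to
determine it. We also leave open whether $\rho_n=\rho(w_n^*)$ for every $n$; we
proved this for $n=2$, for $n=3$, and in the limit.

\end{document}
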